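# Superlinear Label Complexity in Semi-supervised Learning of Disjunctions: Sum-of-Squares and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two-sided disjunctions on $n$ variables with $k$ non-indicators, whose indicators form two components of the commonality graph. They can be learned from $\tilde O(k/\epsilon)$ labels by an efficient active learner, or by a semi-supervised learner with unlimited time. We construct such instances with $k^{1+c}$ distinguished examples, for a small constant $c>0$, and prove two unconditional lower bounds. The degree-$n^c$ sum-of-squares relaxation for minimizing the numbers of non-indicators and components fits every labeling of these examples at cost at most $k$. Moreover, no polynomial of degree $n^c$ in the unlabeled data correlates with a held-out label. Under a new conjecture on the pseudorandomness of noisy codewords of a Tanner code, every polynomial-time semi-supervised learner, proper or not, needs $\Omega(k^{1+c}/\epsilon)$ labels.

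## 1. Introduction

Unlabeled data can rule out most of a hypothesis class before any label is seen. A learner saves labels in this way only if it can make efficient use of what remains. Two-sided disjunctions (Balcan & Blum, 2005; Blum & Balcan, 2007) are a basic test of whether it can. Each variable is a positive indicator, a negative indicator or a non-indicator, and every example contains indicators of exactly one type.

Suppose there are $k$ non-indicators, and deleting them splits the graph of co-occurring variables into $T$ components. Exhaustive search then learns from $O((k\log n+T)/\epsilon)$ random labels. Balcan, Berlind, Ehrlich and Liang (2013) gave polynomial-time algorithms that use

$$\tilde O\Big(\frac1{\epsilon_0}+\frac{k+T}{\epsilon}\Big)\ \text{random labels}\qquad\text{or}\qquad\tilde O\Big(T+\frac k\epsilon\Big)\ \text{label queries},$$

where $\epsilon_0$ is the smallest probability of a non-indicator.[^1] They identified the dependence on $\epsilon_0$ as a drawback, and asked when queries give a computational advantage. Their evidence for such an advantage is that finding a consistent, compatible hypothesis is NP-hard. This leaves open whether an improper learner could drop the term $1/\epsilon_0$ and match the active bound.

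[^1]: These bounds are established in the proofs of their Theorems 2 and 3. The theorem statements replace $T$ by the logarithm of the number of nearly compatible hypotheses, which is an upper bound on it. Our results concern the bounds in terms of $T$.

In this paper we construct random instances that obstruct this improvement. They are noise-free and fully compatible. With high probability they have $T=2$ and $\epsilon_0\ge5\epsilon/M$, where $M\ge k^{1+c}$ is the number of *main examples*. We prove the following.

- **Sum of squares (Theorem 2).** Consider the degree-$n^c$ relaxation of finding a compatible hypothesis that minimizes $k$ and $T$. It fits every labeling of the main examples with at most $k/2$ non-indicators and three components in pseudo-expectation. True hypotheses of this complexity shatter only $O(k\log n)$ examples.
- **Low-degree prediction (Theorem 3).** Every polynomial of degree $n^c$ in the unlabeled data has zero correlation with the label of a main example. Its coefficients may depend arbitrarily on all the other main labels.
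- **All efficient learners (Theorem 4).** A polynomial-time learner using $M/(100\epsilon)$ labels would distinguish noisy codewords of a certain linear code from random strings. We conjecture that this is impossible. We do not derive the conjecture from a standard assumption.
- **The contrast (Theorem 5).** On the same instances, $O(k)$ queries suffice in polynomial time, and $O(k/\epsilon)$ random labels suffice in unlimited time.

Under the conjecture, the term $1/\epsilon_0$ above cannot be replaced by $o(1/\epsilon_0)$. The semi-supervised algorithm of Balcan et al. is then optimal on our instances among efficient learners, up to logarithmic factors.

**Discussion:** In our instances the main labels agree with a disjunction over $O(k)$ shared variables, apart from $O(k)$ exceptions. Each exception is made compatible by one private non-indicator. An active learner can read the disjunction directly by querying certain rare examples. A passive learner sees the exceptions mixed in with everything else.

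We arrange for the relevant variables to occur mostly in the exceptions, although the exceptions are a polynomially small fraction of the data. A family of nearly disjoint sets lets us enforce this with linear equations. Placing the equations on locally treelike graphs then hides them from every small part of the data.

**Related work:** Gaps between efficient and information-theoretic sample complexity go back to Decatur et al. (2000). Daniely et al. (2013) obtained one for agnostic learning of sparse halfspaces, and Theorem 4 follows their method of testing a learner against random labels. Blanc et al. (2025) derive gaps from worst-case assumptions by enumerating the labels a learner might receive. Here that method cannot go beyond $O(k\log n)$ informative labels, the logarithm of the cost of exhaustive search. Azar & Nadler (2024) study computational limits of semi-supervised learning for sparse Gaussian mixtures. We know of no earlier superlinear lower bound for two-sided disjunctions.

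Barak & Moitra (2016) study prediction through the ability of sum-of-squares relaxations to fit random labels. Theorem 2 gives the shattering version of such a bound. Theorem 3 is in the low-degree estimation framework of Schramm & Wein (2022).

The construction uses designs (Nisan & Wigderson, 1994), codes on graphs (Tanner, 1981) and random lifts (Amit & Linial, 2002). Our use of nearly disjoint sets was suggested by the induced-matching construction of Fischer et al. (2002). The passage from expanding linear systems to pseudo-expectations is due to Grigoriev (2001) and Schoenebeck (2008).

## 2. Preliminaries and Notation

An example is a subset of the $n$ variables. A hypothesis gives each variable type $+$, type $-$, or no type, in which case the variable is a non-indicator. It is *compatible* with an example that contains indicators of exactly one type, and that type is the label. The target $h^*$ is compatible with the whole support $U$ of the distribution $D$.

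The *commonality graph* joins two variables if they occur together in an example of $U$. We write $T$ for its number of components after the non-indicators are deleted.

Throughout, $1/\mathrm{poly}(n)\le\epsilon\le1/10$. Every example in our supports has inverse-polynomial probability, so a polynomial unlabeled sample contains all of $U$ with high probability. We simply give the learner $D$. An efficient learner runs in polynomial time and may output any polynomial-time computable classifier.

The *cycle rank* of a graph is the least number of edges whose removal leaves a forest. It equals (edges) $-$ (vertices) $+$ (components). A graph is *$K$-treelike* if each subgraph with $m\le K$ edges has cycle rank at most $m/20$.

### 2.1. The Sum-of-Squares Relaxation

The following quadratic equations, in variables constrained to $\{0,1\}$, describe a compatible hypothesis together with a rooted spanning forest of its indicators.

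- **Types:** $I_v^+I_v^-=0$ for each variable $v$. Write $I_v=I_v^++I_v^-$.
- **Labels:** $I_v^+(1-Y_x)=0$ and $I_v^-Y_x=0$ for $v\in x\in U$.
- **Witnesses:** $\sum_{v\in x}W_{x,v}=1$ and $W_{x,v}(1-I_v)=0$.
- **Depths:** $\sum_{l=0}^{n-1}R_{v,l}=I_v$.
- **Parents:** for $l\ge1$, $R_{v,l}=\sum_uZ_{u,v,l}$ and $Z_{u,v,l}(1-R_{u,l-1})=0$, where $u$ ranges over the neighbors of $v$.

A labeled example adds the equation $Y_x=1$ if it is positive and $Y_x=0$ if it is negative. The objectives to be minimized are

$$\hat k=\sum_v(1-I_v)\qquad\text{and}\qquad\hat T=\sum_vR_{v,0}.$$

A *degree-$d$ solution* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$. It must satisfy $\tilde{\mathbb E}[1]=1$, $\tilde{\mathbb E}[f^2]\ge0$, and $\tilde{\mathbb E}[fg]=0$ for each equation $g=0$, whenever the degrees permit. Its costs are $\tilde{\mathbb E}[\hat k]$ and $\tilde{\mathbb E}[\hat T]$.

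True solutions with $\hat k+\hat T\le k$ induce at most $(n+1)^k2^k$ labelings of $U$. They therefore shatter only $O(k\log n)$ examples.

## 3. The Hard Instances

All asymptotics are in an integer $r\to\infty$. Set

$$q=2^r,\quad J=8r,\quad\omega=q^4,\quad b=2^{129J},\quad z=b\,2^Jq^3=q^{1043},\quad K=240z^2.$$

We define a small linear code, place copies of it on a graph, and turn the result into examples.

### 3.1. The Local Code

Choose sets $S_1,\dots,S_\omega\subseteq[J]\times[128]$, each the graph of a function on $[J]$, with pairwise intersections of size at most $J/4$. They can be chosen greedily. Indeed, a random function agrees with a fixed one in at least $J/4$ places with probability at most $2^J128^{-J/4}<1/\omega$.

Let $Q\subseteq\mathbb F_2^J$ be the set of vectors with at most $J/4$ ones. By Hoeffding's inequality, $|Q|/2^J\le e^{-J/8}\le1/q$.

Identify $\mathbb F_2^J$ with the field $\mathbb F_{2^J}$, and fix distinct elements $\gamma_1,\dots,\gamma_\omega$ of it. A *local state* is a tuple

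$$\xi=(\psi,\zeta_0,\zeta_1,\alpha_1,\dots,\alpha_\omega),\qquad\psi\in\mathbb F_2^{[J]\times[128]},\quad\zeta_0,\zeta_1\in\mathbb F_{2^J},\quad\alpha_j\in\mathbb F_2^r.$$

Let $\beta_j$ consist of $\zeta_0$, $\zeta_1$ and the coordinates of $\psi$ outside $S_j$. It has $129J$ bits, and we regard it as an element of $\mathbb F_b$. For $j\in[\omega]$ and $\lambda\in\mathbb F_b$, define the $\mathbb F_2$-linear maps

$$\pi_j(\xi)=\psi|_{S_j}+\zeta_0+\gamma_j\zeta_1,\qquad\rho_{j,\lambda}(\xi)=\alpha_j+(\text{the first $r$ bits of }\lambda\beta_j).$$

Call $\xi$ *$j$-active* if $\beta_j=0$ and $\alpha_j=0$. A uniform state is $j$-active with probability $1/(bq)$. Call $\xi$ *active* if it is $j$-active for some $j$.

**Lemma 1.** *(i) If $\xi$ is $j$-active, then $\rho_{j,\lambda}(\xi)=0$ for all $\lambda$, and $\pi_{j'}(\xi)\in Q$ for all $j'\ne j$.*

*For uniform $\xi$, each $\pi_j$ and each $\rho_{j,\lambda}$ is uniform, and the following hold.*

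*(ii) $\pi_j$ is independent of $(\beta_j,\alpha_j)$.*

*(iii) The $\pi_j$ are pairwise independent. For fixed $j$, so are the $\rho_{j,\lambda}$.*

*(iv) $\rho_{j,\lambda}$ is independent of the collection of all the $\pi$'s and all $\rho_{j',\lambda'}$ with $j'\ne j$.*

*Proof.* If $\xi$ is $j$-active, then $\zeta_0=\zeta_1=0$ and $\psi$ is supported on $S_j$. So $\pi_{j'}$ has at most $|S_j\cap S_{j'}|$ ones, which gives (i).

For (ii), note that $\psi|_{S_j}$ is independent of $(\beta_j,\alpha_j)$. For (iii), two values of $\zeta_0+\gamma\zeta_1$ at distinct $\gamma$ are jointly uniform. Likewise, $\rho_{j,\lambda}+\rho_{j,\lambda'}$ is a uniform function of $\beta_j$ when $\lambda\ne\lambda'$, while $\rho_{j,\lambda}$ is uniform given $\beta_j$. For (iv), none of the other maps listed involves $\alpha_j$. □

### 3.2. The Global Code

**Lemma 2.** *Let $P\ge\max\{d_1,d_2,K\}$ and $B=P^{85}$. There is a $K$-treelike bipartite graph with $d_2B$ left vertices and between $d_1B/2$ and $d_1B$ right vertices. Every right vertex has degree $d_2$, and the edges at each left vertex carry distinct ports from $[d_1]$.*

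*Proof.* Take $d_2$ left groups and $d_1$ right groups, each of size $B$. Join every left group to every right group by an independent uniform perfect matching. The port of an edge is the index of its right group.

Call a connected subgraph *bad* if it has $m\le K$ edges and cycle rank $\mu>m/20$. It then has $v=m-\mu+1\le m$ vertices. For fixed $m$ and $\mu$, the expected number of bad subgraphs is at most

$$(2PB)^vP^{2m}(2/B)^m\le(4P^3)^mB^{1-\mu}\le P^{80\mu}B^{1-\mu}\le P^{80}.$$

So in expectation at most $P^{83}$ vertices lie in bad subgraphs. With probability at least $1-2/P^2$ there are at most $B/2$ of them. Delete those on the right. No bad subgraph remains, and cycle rank is additive over components. □

We use the lemma twice.

- The *inner graph* has $d_1=b$, $d_2=z$ and $P=q^{2087}$. Its ports are the elements of $\mathbb F_b$. Write $B_1$ for its group size and $\Delta=zB_1$ for its number of left vertices.
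- The *outer graph* has $d_1=\omega$ and $d_2=P=\Delta$. Write $B_2$ for its group size. Its $N=\Delta B_2$ left vertices are *columns*, its right vertices are *topics*, and its edges are *slots*.

Give each topic a copy of the inner graph, identifying the left vertices of the copy with the $\Delta$ slots at that topic. The right vertices of the copy are the *cells* of the topic.

A *point* is a pair $p=(a,\eta)$ consisting of a cell $a$ and a vector $\eta\in\mathbb F_2^J$. The number $M$ of points is between $1/4$ and $1$ times $\omega B_2\cdot bB_1\cdot2^J=qN$. Hence

$$qN/4\le M\le qN,\qquad N=\Delta^{86}\le q^{2\cdot10^7}.\tag{1}$$

Now take two disjoint copies of the columns, topics and cells, called *side* $+$ and *side* $-$. The points are shared between the sides, and $a^\sigma$ denotes the copy of cell $a$ on side $\sigma$.

Attach a *block* of unknowns to each object on either side: a local state $\xi_i$ to column $i$, a vector $\tau_t\in\mathbb F_2^J$ to topic $t$, and a vector $\kappa_a\in\mathbb F_2^r$ to cell $a$. A slot $(i,t)$ with port $j$ gives rise to the following edges and linear maps.

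- One *topic edge* $e=(i,t)$, with $\ell_e=\pi_j(\xi_i)+\tau_t$.
- For each cell $a$ joined to the slot, through port $\lambda$ say, a *cell edge* $e=(i,a)$, with $\ell_e=\rho_{j,\lambda}(\xi_i)+\kappa_a$.

A column has at most $\omega(b+1)\le z$ edges, and a cell has exactly $z$.

The *codeword* of an assignment to the blocks is $(\ell_e)_e$. To form a *noisy codeword*, choose the blocks uniformly. Then *hit* each edge independently with probability $1/(2z)$, replacing its symbol by a uniform one.

A *combination* chooses a set $F$ of edges and a nonzero vector $\theta_e$ for each $e\in F$. Its *sum* is the linear functional $\sum_{e\in F}\langle\theta_e,\ell_e\rangle$. The *weight* of a functional is the number of blocks on which it depends. All three lower bounds rest on the next lemma.

**Lemma 3.** *(a) If a combination has $1\le|F|\le K$ and its sum has weight $u$, then $u\ge2$ and $|F|\le20u$.*

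*(b) Let $a$ be a cell and $I$ a set of columns adjacent to it. For $i\in I$, let $j(i)$ be the port of the slot through which $i$ meets $a$. Suppose a combination has $|F|\le K-z$ and uses no edge $(i,a)$ with $i\in I$. If its sum is a function of the values $(\beta_{j(i)},\alpha_{j(i)})$ of the states $\xi_i$, $i\in I$, then $F$ is empty.*

*Proof.* We associate a nearly acyclic graph with $F$, and then show that cancellation forces its degrees to be large.

**The Auxiliary Graph:** Let $F$ be any nonempty set of at most $K$ edges. A slot is *used* if one of its edges is in $F$. It is *bare* if its topic edge is its only edge in $F$.

The vertices of $\Gamma(F)$ are the columns and cells incident to $F$, together with one *hub* for each topic that has a bare slot. Its ordinary edges are the cell edges in $F$ and a column-to-hub edge for each bare slot. If a topic has both a hub and a cell in $\Gamma(F)$, add one extra edge from the hub to one such cell.

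Let $m$ be the number of ordinary edges, which is the sum of the column degrees. There are at most $m$ used slots, and $m\le|F|\le2m$.

We claim that $\Gamma(F)$ has cycle rank at most $m/10$. For each used slot that is not bare, insert a vertex adjacent to its column, and move the slot's cell edges to that vertex. This preserves the cycle rank. The edges at columns now correspond bijectively to used slots. Delete at most $m/20$ of them so that the remaining slots form a forest in the outer graph. Delete at most $m/20$ cell edges so that the subgraph in each inner copy is a forest.

Within a topic, the extra edge is pendant and creates no cycle. Any remaining cycle would therefore pass through a column, and would project to a nonempty closed trail in the outer forest. This proves the claim, and so

$$\sum_{v\in\Gamma(F)}(\deg v-2)\le m/5-2.\tag{2}$$

**Balanced Vertices:** Call a block *balanced* if the sum of the combination does not depend on it.

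A balanced cell in $\Gamma(F)$ has degree at least 2. So does the hub of a balanced topic. Indeed, $F$ must contain a second topic edge there, and its slot is either bare or supplies a cell for the extra edge.

A balanced column in $\Gamma(F)$ has degree at least 3. This is clear if it has three used slots. If it has two, they cannot both be bare, by Lemma 1(iii). A used slot that is not bare has at least two cell edges in $F$, by (iv). If the column has one used slot, then the topic edge is absent by (ii), and there are at least three cell edges by (iii).

**Part (a):** A balanced column contributes at least $(\deg)/3$ to the left side of (2). Any other column contributes at least $(\deg)/3-4/3$. A cell or hub contributes at least $0$ if balanced and at least $-1$ otherwise. Thus

$$m/3-4u/3\le m/5-2,$$

so $m\le10u-15$. Both assertions follow.

**Part (b):** Suppose $F$ is nonempty. The unbalanced blocks form a set $I'\subseteq I$ of $u\ge2$ columns. Add the edges $(i,a)$, $i\in I'$, to $F$ to obtain $F'$. Consider $\Gamma(F')$, and let $m$ count its ordinary edges. As above, columns outside $I'$ have degree at least 3, and all hubs and all cells other than $a$ have degree at least 2. The cell $a$ has degree at least $u$.

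Each $i\in I'$ has degree at least 2. This is immediate if $F$ uses a slot of $i$ with port other than $j(i)$. Otherwise $F$ uses only the slot with port $j(i)$. By Lemma 1(ii) and the hypothesis on the sum, it does not use the topic edge there. So it uses a cell edge, which differs from $(i,a)$.

A column of $I'$ therefore contributes at least $(\deg)/3-2/3$. The left side of (2) is at least $m/3-2u/3+(u-2)$, which exceeds $m/5-2$. This is a contradiction. □

By part (a), no nonempty combination of at most $K$ edges sums to zero. Hence any $K$ symbols of a noisy codeword are independent and uniform.

### 3.3. Examples and Targets

Let $s=(s_e)$ be any string of symbols indexed by the edges. For a point $p=(a,\eta)$ and a side $\sigma$, let $t$ be the topic of $a^\sigma$ and set

$$C_p^\sigma=\{i:\ (i,a^\sigma)\text{ is an edge},\ s_{(i,t)}=\eta,\ s_{(i,a^\sigma)}=0\}.$$

The variables of the learning problem are the $2N$ columns, two variables $o^+,o^-$, and two variables $w_p^+,w_p^-$ for each point. Thus $n=2N+2M+2$. The distribution $D_s$ has three kinds of example.

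- **Main examples** $\{w_p^+,w_p^-\}$, each of probability $5\epsilon/M$.
- **Links** $\{w_p^\sigma\}\cup C_p^\sigma$, which share total probability $\epsilon/M^2$ equally.
- **Two anchors** $\{o^\sigma\}\cup\{\text{columns of side }\sigma\}$, which share the remaining probability equally.

Let $y$ assign a sign to each point, and let $A$ be any set of columns. Call $p$ *blocked* if $A$ meets $C_p^{-y_p}$, and *missed* if $A$ does not meet $C_p^{y_p}$. Define the hypothesis $h_{A,y}$ as follows.

- The variable $o^\sigma$ and the columns of $A$ on side $\sigma$ have type $\sigma$. All other columns are non-indicators.
- The variable $w_p^{y_p}$ has type $y_p$.
- The variable $w_p^{-y_p}$ is a non-indicator if $p$ is blocked, and has type $y_p$ otherwise.

**Lemma 4.** *For all $s$, $A$ and $y$, the hypothesis $h_{A,y}$ is compatible with every example of $D_s$. It labels the main examples by $y$ and the anchors by their sides. It has at most $2N+\#\text{blocked}$ non-indicators and at most $2+\#\text{missed}$ components.*

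*Proof.* Compatibility is immediate except for the link of $p$ on side $-y_p$. If $p$ is blocked, the indicators of this link are its columns in $A$. Otherwise its only indicator is $w_p^{-y_p}$.

For the components, we exhibit a rooted spanning forest. Make $o^+$ and $o^-$ roots, and attach each column of $A$ to the root of its side. Attach $w_p^{y_p}$ to the first column of $A\cap C_p^{y_p}$, or make it a root if $p$ is missed. Attach $w_p^{-y_p}$ to $w_p^{y_p}$ unless $p$ is blocked. □

Given $s$ and $y$, call a cell edge $(i,a^\sigma)$ in topic $t$ *free* if the point $(a,s_{(i,t)})$ has label $\sigma$. All other edges, including all topic edges, are *bound*. For a point $p$, the edges joining $C_p^{y_p}$ to its cell are free, and those joining $C_p^{-y_p}$ to its cell are bound.

The equations on bound edges confine the blocked points to a small set.

**Lemma 5.** *Let $p=(a,\eta)$, let $i\in C_p^\sigma$, and let $t$ be the topic of $a^\sigma$. Suppose $\xi_i$ is active and $\ell_e=s_e$ for both $e=(i,t)$ and $e=(i,a^\sigma)$. Then $\kappa_{a^\sigma}=0$ or $\tau_t+\eta\in Q$.*

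*Proof.* Let $j$ be the port of the slot $(i,t)$. The equations say that $\tau_t+\eta=\pi_j(\xi_i)$ and that $\kappa_{a^\sigma}=\rho_{j,\lambda}(\xi_i)$ for some $\lambda$. By Lemma 1(i), the second value is zero if $\xi_i$ is $j$-active. The first lies in $Q$ if $\xi_i$ is active for another port. □

> **Algorithm 1** Sampling an instance
>
> 1. Draw uniform blocks, and let $s$ be their noisy codeword.
> 2. Draw $y$ uniformly from $\{+,-\}^M$.
> 3. Replace $s_e$ by a fresh uniform symbol on every free edge $e$.
> 4. Let $A$ be the set of columns that have an active state and no hit edge.
>
> **Output:** the distribution $D_s$ and the target $h^*=h_{A,y}$.

**Lemma 6.** *In Algorithm 1, the final symbols on the edges of any fixed set of at most $z$ columns are jointly uniform and independent of $y$.*

*Proof.* There are at most $z^2\le K$ such edges, so the claim holds before Step 3. Condition on $y$ and on the topic symbols of these columns. This determines which of their cell edges are free, and resampling those leaves the cell symbols uniform. □

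**Theorem 1.** *Let $k=8N$ and $c=10^{-8}$. For large $r$ we have $M\ge k^{1+c}$ and $z\ge n^c$. With probability $1-o(1)$, the output of Algorithm 1 has no missed points and at most $6M/q$ blocked points. In that event the target has at most $k$ non-indicators, $T=2$, and $\epsilon_0\ge5\epsilon/M$.*

*Proof.* The two inequalities follow from (1).

**Blocked Points:** The equations hold on all bound edges of columns in $A$. So every blocked point satisfies the conclusion of Lemma 5 on some side. At most $2M/q$ points have $\tau_t+\eta\in Q$ on some side.

The two sides have $2M/2^J$ cells in total, each of value zero independently with probability $1/q$. By a Chernoff bound, with probability $1-o(1)$ the zero cells account for at most $4M/q$ points. The total is at most $6M/q\le6N$.

**Missed Points:** Condition on $y$ and on all topic and cell blocks. Fix $p=(a,\eta)$, and let $\sigma=y_p$. Consider a column $i$ adjacent to $a^\sigma$ through a slot $(i,t)$ with port $j$. It belongs to $A\cap C_p^\sigma$ if four events occur:

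1. None of its edges is hit.
2. Its state is $j$-active.
3. $\pi_j(\xi_i)+\tau_t=\eta$.
4. The fresh symbol for $(i,a^\sigma)$, which we may draw in advance, is zero.

By Lemma 1(ii) these events are independent. Their joint probability is at least

$$\frac12\cdot\frac1{bq}\cdot2^{-J}\cdot\frac1q=\frac q{2z}.$$

They are also independent across the $z$ columns adjacent to $a^\sigma$. So some point is missed with probability at most $Me^{-q/2}=o(1)$.

**Parameters:** Lemma 4 gives the claims on $k$ and $T$. Every non-indicator occurs in an anchor or a main example, which gives the claim on $\epsilon_0$. □

## 4. Semi-supervised Learning

We use one elementary fact about a sample of at most $M/(100\epsilon)$ labeled examples. Its expected number of links is $o(1)$, and its expected number of main examples is at most $M/20$. By Markov's inequality and a Chernoff bound,

$$\Pr[\text{the sample has no link and at most }M/10\text{ main examples}]=1-o(1).\tag{3}$$

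### 4.1. The Relaxation Shatters the Main Examples

The idea is to build a pseudo-distribution on the blocks that satisfies the bound equations for any labeling we choose. Lemma 4 then converts it into a solution of the relaxation.

**Theorem 2.** *With probability $1-o(1)$, the support of the distribution output by Algorithm 1 has the following property. For every $y'\in\{+,-\}^M$ there is a degree-$z$ solution that labels the main examples by $y'$, labels the anchors by their sides, and has*

$$\tilde{\mathbb E}[\hat k]\le k/2,\qquad\tilde{\mathbb E}[\hat T]\le2+o(1).$$

*Proof.* By Lemma 6, each $|C_p^\sigma|$ is binomial with mean $z2^{-J}/q=bq^2$. With probability $1-o(1)$, all these sets have size at least $bq^2/2$. Fix such an $s$ and any $y'$. In this proof, the terms free, bound, blocked and missed refer to $y'$.

**The Functional:** A *derivation* of a linear functional $\phi$ is a combination of at most $K/3=80z^2$ bound edges whose sum is $\phi$. Lemma 3(a) has two consequences.

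- Derivations are unique, since two derivations of $\phi$ differ by a combination of at most $K$ edges with sum zero.
- If $\phi$ has weight at most $2z^2$, its derivation has at most $40z^2$ edges. So the sum of two such derivations is again a derivation.

For $\phi$ of weight at most $2z^2$, define

$$\tilde{\mathbb E}\big[(-1)^\phi\big]=\begin{cases}(-1)^{\sum_e\langle\theta_e,s_e\rangle}&\text{if $(\theta_e)$ is the derivation of }\phi,\\0&\text{if $\phi$ has no derivation.}\end{cases}$$

By Fourier expansion, this defines $\tilde{\mathbb E}$ on the span of all functions of at most $2z^2$ blocks.

**Positivity:** Call two functionals of weight at most $z^2$ equivalent if their sum has a derivation. By the two facts above, this is an equivalence relation. For $\phi,\phi'$ in the class of $\phi_0$, the same facts give

$$\tilde{\mathbb E}\big[(-1)^{\phi+\phi'}\big]=\tilde{\mathbb E}\big[(-1)^{\phi+\phi_0}\big]\,\tilde{\mathbb E}\big[(-1)^{\phi'+\phi_0}\big].$$

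The moment matrix is therefore a direct sum of positive semidefinite matrices of rank one. So $\tilde{\mathbb E}[f^2]\ge0$ for every $f$ in the span of functions of at most $z^2$ blocks.

The indicator function of an event is its own square. Hence on any $z^2$ blocks, $\tilde{\mathbb E}$ is the expectation of a true distribution. Each bound equation among those blocks holds with probability one, because a combination with a single bound edge is a derivation. Each single block is uniform, because no functional of weight one has a derivation.

**Feasibility:** For an assignment to the blocks, let $A$ be the set of columns with active states. Take $h_{A,y'}$ and the forest of Lemma 4. As witnesses, use $o^\sigma$ in the anchors and the first indicator in every other example.

This satisfies the equations of Section 2.1, including the label equations, for every assignment to the blocks. Each variable of that system is now a function of at most $2z$ blocks. Indeed, it is constant, or depends on one column, or depends only on $C_p^+\cup C_p^-$ for one point $p$.

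Under this substitution, monomials of degree $z$ depend on at most $2z^2$ blocks, and monomials of degree $z/2$ depend on at most $z^2$. So $\tilde{\mathbb E}$ induces a degree-$z$ solution.

**Non-indicators:** Fix $p=(a,\eta)$, and let $\sigma=-y'_p$. Consider the true distribution on the blocks of $C_p^\sigma$, the cell $a^\sigma$ and its topic. The edges in Lemma 5 are bound, so that lemma applies with probability one. Since single blocks are uniform, $p$ is blocked with probability at most $2/q$. Summing over points gives

$$\tilde{\mathbb E}[\hat k]\le2N+2M/q\le4N=k/2.$$

**Components:** Now let $\sigma=y'_p$ and $I=C_p^\sigma$. The edges $(i,a^\sigma)$ with $i\in I$ are free, so no derivation uses them. By Lemma 3(b), no nonzero linear function of the values $(\beta_{j(i)},\alpha_{j(i)})$, $i\in I$, has a derivation. These values are therefore jointly uniform. So $p$ is missed with probability at most

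$$\Big(1-\frac1{bq}\Big)^{bq^2/2}\le e^{-q/2}.$$

Hence $\tilde{\mathbb E}[\hat T]\le2+Me^{-q/2}$. □

**Corollary 1.** *Draw an instance by Algorithm 1 and at most $M/(100\epsilon)$ labeled examples. With probability $1-o(1)$, the following holds for every classifier $h$. Some degree-$z$ solution with the costs of Theorem 2 fits all the observed labels, yet disagrees with $h$ on examples of total probability at least $4.5\epsilon$.*

*Proof.* Apply (3). Let $y'$ agree with $y$ on the observed points and disagree with $h$ on the others. □

At this sample size, therefore, the relaxation cannot certify that any classifier has error at most $\epsilon$.

### 4.2. Low-Degree Prediction

The *occurrence list* of a column is the set of links that contain it. These lists are the only part of $D_s$ that depends on $s$. Fix a point $p$. A real-valued score is *$z$-local* if it is a sum of terms, each an arbitrary function of at most $z$ fixed columns' occurrence lists and of the labels $(y_{p'})_{p'\ne p}$.

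This class contains every polynomial of degree at most $z$ in the incidence matrix of $U$, with coefficients that depend arbitrarily on the other main labels. It also contains every such polynomial in the adjacency matrix of the commonality graph.

**Theorem 3.** *Under Algorithm 1, with labels read as $\pm1$, every $z$-local score $\Phi$ satisfies $\mathbb E[y_p\Phi]=0$. In particular $\mathbb E[(\Phi-y_p)^2]\ge1$, which is the error of the constant score zero.*

*Proof.* An occurrence list is determined by the symbols on the edges of its column. By Lemma 6, the uniform sign $y_p$ is independent of all the arguments of any one term. Sum over the terms. □

### 4.3. General Efficient Learners

The extension to all efficient learners needs an assumption. It is a version of learning parity with noise for the code of Section 3.2.

**Conjecture 1.** *The graphs of Lemma 2 can be chosen so that every family of circuits of size $\mathrm{poly}(n)$ has advantage $o(1)$ in distinguishing a noisy codeword from a uniform string.*

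We expect the random choice in the proof of Lemma 2 to work. For every choice, a parity test involving at most $K$ symbols has bias zero. A parity test involving more symbols has bias at most $(1-1/(2z))^K\le e^{-120z}$.

Resistance to such tests is a customary heuristic for noisy linear codes (Couteau et al., 2021). It is not a proof. Błasiok et al. (2026) show that noisy XOR can be easy on specially structured expanders, which is why we do not assert the conjecture for all graphs.

**Theorem 4.** *Suppose an efficient learner, given $D_s$ and at most $M/(100\epsilon)$ random labeled examples, has error at most $\epsilon$ with probability at least $2/3-o(1)$ on instances from Algorithm 1. Then polynomial-size circuits distinguish noisy codewords from uniform strings with advantage $2/3-o(1)$.*

*Consequently, under Conjecture 1, efficient semi-supervised learning of two-sided disjunctions with at most $k$ non-indicators and $T=2$ requires $\Omega(k^{1+c}/\epsilon)$ labels.*

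*Proof.* Given a string $s$, run Steps 2 and 3 of Algorithm 1 and form $D_s$. Draw the learner's sample. Label main examples by $y$, anchors by their sides, and any links by $+$. Accept if the learner's output agrees with $y$ on at least $4M/5$ points.

**Noisy Codeword:** The instance is distributed as in Algorithm 1. By (3), all the supplied labels are correct with probability $1-o(1)$. A classifier with error at most $\epsilon$ misclassifies at most $M/5$ main examples. So we accept with probability at least $2/3-o(1)$.

**Uniform String:** After Step 3, the string $s$ is still uniform and independent of $y$. Given the learner's view, the labels of unobserved points are therefore independent and uniform. By (3), with probability $1-o(1)$ there are at least $0.9M$ such points. By Hoeffding's inequality, the output then errs on at least $0.4M$ of them with probability $1-o(1)$. So we accept with probability $o(1)$.

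Finally, a learner that succeeds with probability $2/3$ on every instance with the stated $k$ and $T$ succeeds with probability $2/3-o(1)$ on ours, by Theorem 1. The consequence follows from $M\ge k^{1+c}$. □

Our instances have $1/\epsilon_0\le M/(5\epsilon)$, so the conditional lower bound is at least $1/(20\epsilon_0)$. The semi-supervised algorithm of Balcan et al. (2013) uses $\tilde O(M/\epsilon)$ labels on them, which matches it.

## 5. Active Learning

The active algorithm of Balcan et al. already learns our instances from $\tilde O(k/\epsilon)$ queries. The direct argument below shows what the queries provide.

**Theorem 5.** *In the event of Theorem 1, each of the following learners achieves error at most $\epsilon$ with probability at least $0.9$:*

*(a) an efficient learner that makes $O(k)$ label queries in $U$;*

*(b) a computationally unbounded learner that receives $O(k/\epsilon)$ random labels.*

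*Proof.* Let $g(p)=+$ if $A$ meets $C_p^+$, and $g(p)=-$ otherwise. This is a monotone disjunction over $N$ columns, evaluated on $C_p^+$. Since no point is missed, $g(p)$ is the label of the link of $p$ on side $+$. It also equals $y_p$ unless $p$ is blocked.

For (a), query these links at $O(N)$ uniform points, and discard every column that occurs in a negatively labeled one. The disjunction of the remaining columns is consistent with $g$ on the sample. By Occam's bound, with probability at least $0.9$ it differs from $g$ on at most a tenth of the points.

For (b), take enough labels to receive a sufficiently large multiple of $N$ main examples. Minimize the empirical error over all $2^N$ disjunctions. By uniform convergence, with probability at least $0.9$ the fraction of points misclassified is within $1/10$ of that of $g$.

In both cases, label the main examples by the learned disjunction and the anchors by their sides. The error is at most $5\epsilon(1/10+6/q)+\epsilon/M^2$, which is at most $\epsilon$ for large $r$. □

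## 6. Discussion

The examples that make our instances compatible are visible in a polynomial unlabeled sample, but too rare to be labeled by chance. Their labels follow a disjunction exactly. The labels a passive learner does see follow the same disjunction on all but a polynomially small fraction of the points. That fraction is enough to defeat the relaxation and all local scores, and under Conjecture 1 it defeats every efficient learner with a near-linear number of labels.

Several limitations remain. The constant $c$ is very small, and we have not tried to optimize it. Theorem 2 bounds the objectives in pseudo-expectation, as is usual for an integrality gap, and does not impose those bounds as additional axioms. Theorem 3 concerns the correlation of a score and says nothing directly about its sign.

The main open problems are to determine the correct exponent of $k$, and to replace Conjecture 1 by a standard assumption such as the hardness of random noisy XOR.
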